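\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Universality of the MAML-Stabilizing Set in LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

Model-agnostic meta-learning (MAML) for the linear quadratic regulator (LQR) is defined on the gains that stabilize the plant both before and after a gradient step on each task. We show that this set is universal, even when all tasks share one plant. Up to a Euclidean factor, it can be homeomorphic to any bounded set defined by finitely many strict polynomial inequalities with rational coefficients. Deciding whether it is nonempty is complete for the existential theory of the reals, and deciding whether two of its points can be joined within it is PSPACE-hard. These results hold with an inner step-size that is arbitrarily small relative to the inverse curvature of the costs on the set. They use a stabilizable, uncontrollable plant and widely separated tasks. For the discrete integrator, any inner step-size and suitable arbitrarily close tasks, we show that a union of components can still have the homotopy type of any finite simplicial complex, in a sufficiently large dimension. With $K$ such tasks and fixed state dimension $n\ge4$, the largest number of components is $\Theta(K^{n^2})$.

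\section{Introduction}

Meta-learning uses a family of related tasks to prepare a learner for rapid adaptation. In MAML~\cite{finn}, one optimizes an initial parameter for its performance after a gradient step on each task. When the parameter is a feedback gain, that performance is defined only if the initial gain and all adapted gains stabilize the plant. Musavi and Dullerud~\cite{md} call such a gain \emph{MAML-stabilizing}.

This paper is about the set of MAML-stabilizing gains for LQR tasks with common dynamics and different costs, which is the setting of~\cite{md}. That work gives a sufficient condition for membership in the set, studies convergence to stationary points, and asks whether global convergence is possible. Two questions come before that one. Can an admissible starting point be found? Can a method that preserves stability travel from one admissible point to another?

For a single LQR problem both answers are positive. The stabilizing state-feedback gains form a contractible set~\cite{bu}, and gradient descent converges globally on it~\cite{fazel}. Full-order output-feedback controllers form at most two components~\cite{tang}. On the other hand, sparsity constraints can create exponentially many components~\cite{feng}, and simultaneous stabilization of different plants by static output feedback is NP-hard~\cite{bt}. For MAML, the general convergence theory~\cite{fallah} takes the inner step-size to be a small fraction of the inverse curvature. In the LQR setting, Molybog and Lavaei~\cite{ml} exhibit spurious local minima for scalar tasks, and treat close tasks by a perturbation argument on a compact set. Toso et al.~\cite{toso} prove stability, and convergence up to a heterogeneity bias, within sublevel sets. To our knowledge, neither the topology of the MAML-stabilizing set nor the complexity of deciding its nonemptiness has been determined.

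With one plant and unconstrained state feedback, one might expect the simple answers of the single-task problem. We prove instead a universality theorem of the kind that Mn\"ev~\cite{mnev} proved for point configurations. The inner step turns differences between costs into differences between plants, and the resulting simultaneous stabilization problem encodes arbitrary strict polynomial inequalities exactly. Theorem~\ref{th:univ} realizes any bounded region defined by such inequalities with rational coefficients, up to a Euclidean factor, as the entire MAML-stabilizing set. Theorem~\ref{th:hard} gives the consequences for complexity. Both use widely separated tasks on a stabilizable plant. Theorem~\ref{th:close} shows that small steps and nearly identical tasks do not restore connectedness, although there the prescribed topology occupies only some of the components. As a by-product, simultaneous stabilization of plants $x_{t+1}=A_ix_t+u_t$ by one static state feedback is $\exists\R$-complete.

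\section{Preliminaries and Problem Statement}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the standard basis vectors. The norm of a Hessian is the operator norm induced by $\|\cdot\|_F$. A matrix is \emph{Schur} if its eigenvalues have modulus less than one, and \emph{Hurwitz} if they have negative real parts. For a finite set $\G\subset\R^{m\times m}$, let
\[
\X(\G)=\{X\in\R^{m\times m}: G+X\text{ is Schur for all }G\in\G\}.
\]
The class $\exists\R$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations and inequalities. It lies between NP and PSPACE~\cite{ss}.

\subsection{Standard LQR Problem}

The plant is $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\R^n$, $u_t\in\R^m$ and $\Sigma_0=\mathbb E[x_0x_0^T]\succ0$. Let $A_W=A-BW$ and $\Sset=\{W:A_W\text{ is Schur}\}$. A task is a pair $Q\succ0$, $R\succ0$. Its cost under $u_t=-Wx_t$, for $W\in\Sset$, is
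\[
C(W)=\mathbb E\sum_{t\ge0}(x_t^TQx_t+u_t^TRu_t).
\]
Let $P$ and $\Sigma$ solve $P=Q+W^TRW+A_W^TPA_W$ and $\Sigma=\Sigma_0+A_W\Sigma A_W^T$, and put $H=R+B^TPB$. We use three standard facts~\cite{fazel,md}.
\begin{itemize}
\item \textbf{Cost.} $C(W)\to\infty$ as $W$ approaches the boundary of $\Sset$.
\item \textbf{Gradient.} $\nabla C(W)=2(HW-B^TPA)\Sigma$.
\item \textbf{Hessian.} If $\nabla C(W)=0$, the Hessian at $W$ is the map $\Delta\mapsto2H\Delta\Sigma$.
\end{itemize}
The cost is linear in $(Q,R)$, and the last two facts hold for all symmetric $Q,R$.

\subsection{MAML}

Consider $K$ tasks $(Q_i,R_i)$ with the same $A,B,\Sigma_0$, and an inner step-size $\eta>0$. Gradient-based MAML applies gradient descent to
\[
F(W)=\frac1K\sum_{i=1}^K C_i\big(W-\eta\nabla C_i(W)\big).
\]

\begin{definition}[\cite{md}]
The MAML-stabilizing set is the domain of $F$:
\[
\M=\{W\in\Sset: W-\eta\nabla C_i(W)\in\Sset\text{ for all }i\}.
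\]
\end{definition}

The set $\M$ is open. If one of its components has compact closure in $\Sset$, then $F$ tends to infinity at the boundary of that component, which therefore contains a local minimizer.

\subsection{Problem Statement}

We ask which spaces occur as $\M$, and how hard it is to decide nonemptiness and connectivity. We compare $\M$ with the following sets.

\begin{definition}
A \emph{polynomial region} is a set $U=\{y\in\R^k:p_l(y)>0\text{ for all }l\}$, where $(p_l)$ is a finite list of polynomials with rational coefficients that includes $1-y_1^2,\dots,1-y_k^2$. It is \emph{regular} if, at each $y$ where all $p_l(y)\ge0$, there is a direction along which every $p_l$ vanishing at $y$ has positive derivative.
\end{definition}

After scaling, every bounded set defined by finitely many strict rational polynomial inequalities is a polynomial region. Every finite simplicial complex is homotopy equivalent to a regular one (Appendix D). When $U$ is the input to an algorithm, coefficients are written in binary and monomials are written as products of variables.

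\section{Analysis of the MAML-Stabilizing Set}

We first study the sets $\X(\G)$, and then realize them through LQR tasks. The first lemma turns stability into one explicit inequality.

\begin{lemma}\label{lem:rank}
Let $w^Tv\in[\frac12,2]$ and $\|X\|\le1/(100\|v\|\|w\|)$. Then $vw^T+X$ has a simple real eigenvalue $\mu(X)\ge0.45$, and its other eigenvalues have modulus less than $\frac14$. Moreover, $1-\mu(X)$ is a positive smooth multiple of $1-w^T(I-X)^{-1}v$. In particular,
\[
vw^T+X\text{ is Schur}\iff w^T(I-X)^{-1}v<1.
\]
\end{lemma}

The second lemma forces $X$ to be small enough for the first to apply. For an integer $L\ge1$, let $\G_L$ consist of $0$, the matrices $\pm(1-1/L)I$, and the matrices $Le_ke_j^T$ and $L(e_j+e_k)(e_j-e_k)^T$ for $j\ne k$.

\begin{lemma}\label{lem:ball}
If $\|X\|\le1/(4L)$, then $X\in\X(\G_L)$. If $X\in\X(\G_L)$, then $\|X\|\le4m^2/L$.
\end{lemma}

Both proofs are in Appendix A. They lead to universality for simultaneous stabilization.

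\begin{lemma}\label{lem:sim}
For each polynomial region $U\subset\R^k$ there is an integer $m$ with the following property. Given a rational $\vartheta\in(0,1)$, one can compute $\G\subset\mathbb Q^{m\times m}$ such that $\|X\|\le\vartheta$ on $\X(\G)$ and there is a homeomorphism
\[
\X(\G)\longrightarrow U\times\R^{m^2-k}.
\]
Its first component $\pi$ takes rational matrices to rational vectors and can be evaluated exactly. Given a rational $y\in U$, one can compute a ball contained in $\X(\G)$, with rational radius and with rational center in $\pi^{-1}(y)$. All these computations take time polynomial in the sizes of $U$, $\vartheta$ and their argument.
\end{lemma}

The proof is in Appendix B. Rank-one matrices impose linear constraints on either $(I+X)^{-1}$ or $(I-X)^{-1}$. We use the first kind to lay out a weighted graph, and the second to read off sums over its paths.

We now pass to MAML. The \emph{tracking plant} with $m$ inputs has state $(x^1,x^2,x^3)\in\R^{3m}$ and
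\[
x^1_{t+1}=u_t,\qquad x^2_{t+1}=0,\qquad x^3_{t+1}=x^2_t,\qquad
\Sigma_0=\begin{pmatrix}2I&I&0\\I&I&0\\0&0&I\end{pmatrix}.
\]
Here $x^3$ is a reference signal and $x^2$ is its one-step preview. Write $W=-(Z\ \ \Omega)$ with $\Omega=(\Omega_2\ \ \Omega_3)$, so that $u=Zx^1+\Omega_2x^2+\Omega_3x^3$. The gain is stabilizing exactly when $Z$ is Schur. For $\lambda>0$ and $G\in\R^{m\times m}$, let $\mathcal I(\lambda,G)$ be the task with the positive definite stage cost
\[
\frac{\lambda}{2\eta}\Big(\|x^1-Tx^3\|^2+\|x^2\|^2+\|x^3\|^2+\|u\|^2\Big),
\qquad T=\frac{G-I/2}{\lambda}.
\]

\begin{lemma}\label{lem:track}
Let $c(W)=\mathbb E\sum_{t\ge0}\|u_t\|^2$ and $\Psi_\lambda(W)=Z-I/2-\lambda\nabla_Zc(W)$. For the task $\mathcal I(\lambda,G)$ and $W\in\Sset$, the adapted gain is stabilizing if and only if $G+\Psi_\lambda(W)$ is Schur. Also $\eta\nabla^2C=\lambda\nabla^2c$.
\end{lemma}

Thus a change of tracking target acts, after adaptation, as an additive change of the plant matrix. This gives our main result.

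\begin{theorem}\label{th:univ}
Let $U\subset\R^k$ be a polynomial region. There is an $m$ such that, for every $\eta>0$ and $\epsilon\in(0,1)$, some finite set of tasks on the tracking plant with $m$ inputs has the following properties.
\begin{enumerate}
\item[(i)] $\M$ is homeomorphic to $U\times\R^{3m^2-k}$.
\item[(ii)] $\M$ has compact closure in $\Sset$, and $\eta\|\nabla^2C_i(W)\|\le\epsilon$ for all $W\in\M$ and all $i$.
\end{enumerate}
\end{theorem}

Part (ii) shows that a curvature condition on $\eta$ does not restrict the homotopy type of $\M$. The step-size rule of~\cite{md} also bounds $\eta\|\nabla C_i(W)\|$ by a stability radius, and we do not impose that bound. Since Theorem~\ref{th:univ} needs no regularity of $U$, its construction also gives exact reductions.

\begin{theorem}\label{th:hard}
Fix a rational $\eta>0$. Consider tasks with shared dynamics and rational data, where the dimensions and the number of tasks are part of the input.
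\begin{enumerate}
\item[(a)] Deciding whether $\M\ne\emptyset$ is $\exists\R$-complete.
\item[(b)] Deciding whether two given rational gains in $\M$ are joined by a path in $\M$ is PSPACE-hard.
\item[(c)] There are instances of size polynomial in $k$ with $\M\ne\emptyset$ in which every rational gain in $\M$ needs $2^{\Omega(k)}$ bits.
\end{enumerate}
For any fixed rational $\epsilon\in(0,1)$, the lower bounds hold for tracking-plant instances that satisfy Theorem~\ref{th:univ}(ii).
\end{theorem}

Lemma~\ref{lem:track} and both theorems are proved in Appendix C. Their tasks are far apart. The last theorem treats tasks that are almost equal, on a controllable plant. Call a task \emph{$\epsilon$-nominal} if $\|Q-I\|\le\epsilon$ and $\|R-I\|\le\epsilon$.

\begin{theorem}\label{th:close}
Consider the integrator $A=B=\Sigma_0=I_n$. Let $\eta>0$ and $\epsilon\in(0,1)$ be arbitrary.
\begin{enumerate}
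\item[(a)] For each regular polynomial region $U\subset\R^k$ there are an $n$, depending only on $U$, and finitely many $\epsilon$-nominal tasks such that a union of components of $\M$ is homeomorphic to $U\times\R^{n^2-k}$.
\item[(b)] For $n\ge4$ and $K\ge2n^2$, there are $K$ $\epsilon$-nominal tasks for which $\M$ has at least $(\lfloor K/n^2\rfloor-1)^{n^2}$ components. For any $K$ tasks it has $O(K^{n^2})$ components, with a constant depending only on $n$.
\end{enumerate}
In both constructions the tasks can be chosen so that each constructed component contains a local minimizer of $F$ whose value exceeds $\inf F$ by at least a prescribed amount.
\end{theorem}

The proof is in Appendix D. The tasks depend on $\eta$, and on the constructed components the adapted gains are nearly marginally stable. The theorem is therefore compatible with guarantees on fixed sublevel sets, such as those in~\cite{toso}. It shows that no bound on $\eta$ and on the heterogeneity removes spurious local minima from the whole domain.

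\section{Examples}

For $U=\{y\in\R^k:\frac14<y_j^2<1\text{ for all }j\}$, the construction uses $m=5k+2$ inputs. The set $\M$ then has exactly $2^k$ components, each containing a local minimizer of $F$. A product of planar annuli gives a connected $\M$ with the homotopy type of a torus. A neighborhood of an embedded projective plane gives fundamental group $\mathbb Z/2$. More generally, every finitely presented group is the fundamental group of some MAML-stabilizing set, since it is the fundamental group of a finite complex.

\section{Conclusion and Future Work}

Sharing the dynamics removes the simultaneous stabilization problem before adaptation, but a single inner step brings it back. The domain of MAML can have the homotopy type of any finite complex, and deciding whether it is nonempty is as hard as solving real polynomial systems. Our constructions let the numbers of tasks and inputs grow with the region to be represented. We do not know whether universality holds with a fixed number of either.

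\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
We have $\|X\|\le1/50$. For $|z|\ge\frac14$,
\begin{equation}\label{eq:det}
\det(zI-X-vw^T)=\det(zI-X)\big(1-w^T(zI-X)^{-1}v\big).
\end{equation}
The last factor equals $(z-w^Tv-e(z))/z$, where the Neumann series gives
\[
|e(z)|\le\|v\|\|w\|\frac{4\|X\|}{1-4\|X\|}<\frac1{20}.
\]
So every eigenvalue of modulus at least $\frac14$ is within $\frac1{20}$ of $w^Tv$. By Rouch\'e's theorem on $|z-w^Tv|=\frac1{10}$, there is exactly one such eigenvalue, counted with multiplicity. It is therefore real and smooth in $X$. At $z=1$, the left side of \eqref{eq:det} is $1-\mu(X)$ times a positive smooth function, and $\det(I-X)>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
For $G\in\G_L$ and $|z|\ge1$ we have $\|(zI-G)^{-1}\|\le3L$. This is clear for the scalar matrices, and the others satisfy $G^2=0$ and $\|G\|\le2L$. Hence $zI-G-X$ is invertible when $\|X\|\le1/(4L)$.

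Conversely, let $X\in\X(\G_L)$. A Schur matrix $M$ satisfies $|\tr M|<m$ and $|\tr M^2|<m$. The matrices $\pm(1-1/L)I$ thus give $|\tr X|<m/L$. When $G^2=0$,
\[
2|\tr(GX)|=|\tr(G+X)^2-\tr X^2|<2m.
\]
For $j\ne k$ this gives $|X_{jk}|<m/L$, and then $|X_{jj}-X_{kk}|<3m/L$. Every entry of $X$ is therefore at most $4m/L$ in absolute value.
\end{proof}

\section*{Appendix B}

Here we prove Lemma~\ref{lem:sim}. Representing a polynomial by paths in a graph is a classical device~\cite{valiant}.

\paragraph{Step 1: a matrix that computes the polynomials.}
Let $d$ be the largest degree of the $p_l$. Let the integer $\Lambda$ bound the sum of the absolute values of the coefficients of each $p_l$. For a number $\rho\in(0,1)$ fixed below, put $q_l(\xi)=\rho^dp_l(\xi/\rho)$. The coefficients of $q_l$ obey the same bound.

Form a directed graph with a source $o$ and one sink $\hat l$ for each $l$. For each monomial of $q_l$ of degree $e\ge2$, add a path of $e$ edges from $o$ to $\hat l$ through new vertices. Label its edges by the variables of the monomial, and multiply the first label by the negative of the coefficient. Also add an edge from $o$ to $\hat l$ labeled by the negative of the linear part of $q_l$. Call the vertex set $\mathcal N$.

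Add indices $\bar1,\dots,\bar k$ and $*$, and let $m=|\mathcal N|+k+1$. This does not depend on $\rho$. Define the $m\times m$ matrix $V(\xi)$ by the edge labels on $\mathcal N\times\mathcal N$, by $V_{a\bar j}=\xi_j$ for all $a\in\mathcal N$, and by zero elsewhere. Write $V_{ab}=\sum_j\alpha_{abj}\xi_j$, so that $\sum_j|\alpha_{abj}|\le\Lambda$. The matrix $V$ is nilpotent, with zero diagonal and with zero row and column at $*$. Summing over paths gives
\begin{equation}\label{eq:path}
\big[V(I-V)^{-1}\big]_{o\hat l}=q_l(0)-q_l(\xi).
\end{equation}
Now fix
\[
\Gamma=8\Lambda m,\quad \kappa=\frac1{16\Gamma},\quad
L=\Big\lceil\frac{400m^2\Gamma^2}{\vartheta}\Big\rceil,\quad
r=\frac{4m^2}{L},\quad \rho=\frac1{8\Gamma L}.
\]
Every matrix $Y$ can be written uniquely as $V(\xi)+E$ with $E_{o\bar j}=0$ for all $j$, by taking $\xi_j=Y_{o\bar j}$. We put $s=E_{**}$, and note that $\|V(\xi)\|\le\Gamma\|\xi\|_\infty\le\Gamma\|Y\|$.

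\paragraph{Step 2: linear tests.}
We define a list of pairs $(w,v)$. For each $b\ne*$ it contains
\[
(e_*,e_*\pm e_b),\qquad(e_*\pm e_b,e_*),\qquad(e_b,e_b),\qquad(2e_*-e_b,e_*+e_b).
\]
It also contains $(e_*\pm w',e_*+v')$ for each of the pairs $(w',v')$ given by
\[
(e_a-e_o,e_{\bar j})\quad(a\in\mathcal N),\qquad
\Big(e_a,\ e_b-\sum_j\alpha_{abj}e_{\bar j}\Big)\quad(a\ne b,\ \ a,b\ne*).
\]
Every pair in the list satisfies $w^Tv=1$, $w^TV(\xi)v=0$ and $\|w\|\|v\|\le\Gamma$. The inequalities $w^TYv>0$ therefore involve only $E$. They define an open convex cone $\mathcal C$ in the space of such $E$, and $I\in\mathcal C$.

On $\mathcal C$, the first group of pairs gives $|E_{*b}|,|E_{b*}|<s$ and $0<E_{bb}<5s$. The second group then gives $|w'^TEv'|<(1+\|w'\|_1+\|v'\|_1)s$. Hence $|E_{a\bar j}|<4s$ for $a\in\mathcal N$, and each remaining entry is at most $(3+5\Lambda)s$ in absolute value. Thus
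\begin{equation}\label{eq:cone}
\|E\|\le\Gamma s\qquad\text{on the closure of }\mathcal C.
\end{equation}

\paragraph{Step 3: nonlinear tests.}
Let $w_l=e_*+\kappa e_o$, $v_l=e_*+\kappa e_{\hat l}$, $c_l=\kappa^2q_l(0)$, and
\[
h_l(Y)=c_l-w_l^TY(I-Y)^{-1}v_l.
\]
By \eqref{eq:path}, $h_l(V(\xi))=\kappa^2q_l(\xi)$. The derivative of $h_l$ along $E$ is $-w_l^T(I-Y)^{-1}E(I-Y)^{-1}v_l$. If $\|Y\|\le\kappa$, the vectors on either side of $E$ are within $3\kappa$ of $e_*$. Since $(6\kappa+9\kappa^2)\Gamma\le\frac12$, \eqref{eq:cone} yields
\begin{equation}\label{eq:slope}
-\tfrac32s\le Dh_l(Y)[E]\le-\tfrac12s
\qquad(\|Y\|\le\kappa,\ E\in\overline{\mathcal C}).
\end{equation}

Let $\mathcal C_1=\{E\in\mathcal C:s=1\}$. For $y\in U$, $E_1\in\mathcal C_1$ and $0\le t\le\rho$, the matrix $V(\rho y)+tE_1$ has norm at most $2\Gamma\rho=1/(4L)\le\kappa$. Along this segment $\min_lh_l$ starts in $(0,\kappa^2\Lambda\rho]$ and decreases at rate at least $\frac12$. It has a unique zero $t^*(y,E_1)\in(0,\rho)$, which is continuous in $(y,E_1)$. The set
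\[
\mathcal T=\{V(\rho y)+tE_1:\ y\in U,\ E_1\in\mathcal C_1,\ 0<t<t^*(y,E_1)\}
\]
is therefore homeomorphic to $U\times\mathcal C_1\times(0,1)$. As $\mathcal C_1$ is nonempty, convex and relatively open, this is homeomorphic to $U\times\R^{m^2-k}$.

\paragraph{Step 4: the tests as stability conditions.}
Put $Y=2X(I+X)^{-1}$, with inverse $X=Y(2I-Y)^{-1}$. Then
\[
(I+X)^{-1}=I-\tfrac12Y,\qquad (I-X)^{-1}=I+\tfrac12Y(I-Y)^{-1}.
\]
Let $\G'$ consist of $-vw^T$ for the pairs of Step 2, and of $v_lw_l^T/(1+c_l/2)$ for all $l$. Suppose $\|X\|\le r$. Since $r\le1/(100\Gamma^2)$ and $|c_l|\le1$, Lemma~\ref{lem:rank}, applied to $-X$ and to $X$, gives
\begin{equation}\label{eq:tests}
X\in\X(\G')\iff w^TYv>0\text{ for all listed pairs, and }h_l(Y)>0\text{ for all }l.
\end{equation}
Also $\|Y\|\le3r\le\kappa/\Gamma$, so \eqref{eq:slope} holds on the segment from $V(\xi)$ to $Y$. If the tests hold, then $E\in\mathcal C$ and $\kappa^2q_l(\xi)\ge h_l(Y)>0$. Hence $\xi/\rho\in U$, and $Y\in\mathcal T$ by monotonicity. Conversely, $Y\in\mathcal T$ satisfies all tests and gives $\|X\|\le\|Y\|\le1/(4L)$.

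Take $\G=\G'\cup\G_L$. By Lemma~\ref{lem:ball},
\begin{equation}\label{eq:local}
\X(\G)=\{X\in\X(\G'):\|X\|\le r\},
\end{equation}
and $X\mapsto Y$ maps this set homeomorphically onto $\mathcal T$. We have $r\le\vartheta$ and $\pi(X)=\xi/\rho$. All data are computable in polynomial time.

Finally, for rational $y\in U$, take $Y=V(\rho y)+tI$ with $t=\frac13\kappa^2\min_lq_l(\rho y)$. Every test function in \eqref{eq:tests} is at least $t$ there. These functions are $3\Gamma$-Lipschitz in $X$ on $\|X\|\le r$. The open ball of radius $t/(3\Gamma)$ about the corresponding $X$ thus lies in $\X(\G)$. \qed

\section*{Appendix C}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
We have $x^1_{t+1}=u_t$, $x^3_1=x^2_0$, and $x^3_t=0$ for $t\ge2$. Expanding the cost gives
\[
\eta C(W)=\lambda c(W)-\lambda\,\mathbb E[u_0^TTx_0^2]+\text{constant}.
\]
The expectation is linear in $W$. Since $\mathbb E[x_0^2(x_0^1)^T]=I$, its gradient in $Z$ is $T$. The adapted $Z$-block is therefore $Z-\lambda\nabla_Zc+\lambda T=G+\Psi_\lambda(W)$.
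\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:univ}]
Let $m$ be given by Lemma~\ref{lem:sim}. One group of tasks will encode $U$, and a second will confine $W$ to a set where the encoding is invertible.

\emph{Step 1: estimates for $c$.}
We have $u_1=Zu_0+\Omega_3x_0^2$ and $u_t=Z^{t-1}u_1$ for $t\ge1$. Hence
\[
c=\mathbb E\|u_0\|^2+\mathbb E[u_1^TP_Zu_1],\qquad P_Z=\sum_{t\ge0}(Z^T)^tZ^t.
\]
Write $D=\nabla_Zc=D_0+D_1+D_2$, with $D_j$ homogeneous of degree $j$ in $\Omega$, and put $\bar D(\Omega)=D_2(I/2,\Omega)$. On $\|Z-I/2\|\le\frac18$, the series $P_Z$ and its first two derivatives are bounded by absolute constants. So for an integer $b\ge1$ that is an absolute constant times $m$, we have on this ball
\begin{equation}\label{eq:b}
\|D_j\|\le b\|\Omega\|_F^j,\qquad
\|D_2-\bar D\|\le b\|Z-I/2\|\|\Omega\|_F^2,\qquad
\|\nabla^2c\|\le b(1+\|\Omega\|_F^2).
\end{equation}
At $Z=zI$, the part of $c$ that is quadratic in $\Omega$ equals
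\[
\|\Omega\|_F^2+\frac{\|z\Omega_2+\Omega_3\|_F^2+z^2\|\Omega_3\|_F^2}{1-z^2}.
\]
Differentiating at $z=\frac12$ gives
\begin{equation}\label{eq:trace}
\tr\bar D(\Omega)=\tfrac{16}9\Big(\|\Omega_2\|_F^2+\tfrac52\tr(\Omega_2^T\Omega_3)+2\|\Omega_3\|_F^2\Big)\ge\tfrac14\|\Omega\|_F^2.
\end{equation}

\emph{Step 2: the tasks.}
Set
\[
L'=400m^3b,\qquad r'=\frac{4m^2}{L'}=\frac1{100mb},\qquad\gamma=\frac{\epsilon}{100mbL'},
\]
and let $\delta$ be rational with $0<\delta\le\gamma/(200b^2)$. Take $\G$ from Lemma~\ref{lem:sim} with $\vartheta=\delta$. The tasks are
\[
\mathcal I(\delta^3,G)\ \ (G\in\G),\qquad
\mathcal I(\delta^2,G)\ \ (G\in\G_{L'}),\qquad
\mathcal I\Big(\delta^2,-\frac{e_je_j^T}{1+\gamma}\Big)\ \ (1\le j\le m).
\]
Put $X=\Psi_{\delta^3}(W)$, $X'=\Psi_{\delta^2}(W)$, $\omega=\delta\Omega$ and $g_j=[(I+X')^{-1}]_{jj}-1$. By Lemmas~\ref{lem:rank}, \ref{lem:ball} and~\ref{lem:track}, a gain $W\in\Sset$ belongs to $\M$ exactly when
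\begin{equation}\label{eq:three}
X\in\X(\G),\qquad X'\in\X(\G_{L'}),\qquad\max_jg_j<\gamma.
\end{equation}

\emph{Step 3: confinement.}
Let $W\in\M$. Then $\|X\|,\|X'\|\le r'$. From $X-X'=(\delta^2-\delta^3)D$ we get $\delta^2\|D\|\le4r'$, and then $\|Z-I/2\|\le3r'\le\frac18$. By \eqref{eq:b} and \eqref{eq:trace},
\[
0.04\ge4mr'\ge\delta^2\tr D\ge0.22\|\omega\|_F^2-0.01(\|\omega\|_F+\delta).
\]
Thus $\|\omega\|_F<1$. In particular, $\M$ has compact closure in $\Sset$.

\emph{Step 4: change of coordinates.}
Fix any $X\in\X(\G)$ and any $\omega$ with $\|\omega\|_F\le1$. The equation $\Psi_{\delta^3}(W)=X$ reads
\begin{equation}\label{eq:fix}
Z=I/2+X+\delta\big(D_2(Z,\omega)+\delta D_1(Z,\omega)+\delta^2D_0(Z)\big).
\end{equation}
On $\|Z-I/2\|\le\frac18$, the right side is within $4b\delta\le\frac18$ of $I/2$. Its Lipschitz constant in Frobenius norm is at most $2b\delta\le\frac12$. So it has a unique fixed point $Z(X,\omega)$ in that ball, which is Schur and depends smoothly on $(X,\omega,\delta)$. By Step 3, $(X,\omega)$ are global coordinates on $\M$. At the fixed point, \eqref{eq:b} gives
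\begin{equation}\label{eq:approx}
\|X'+\bar D(\omega)\|\le4b\delta+4b^2\delta+2b\delta\le\gamma/20.
\end{equation}

\emph{Step 5: the fiber over $X$.}
Suppose $\|X'\|\le r'$. Using $g_j\ge-X'_{jj}-2\|X'\|^2$ with \eqref{eq:trace} and \eqref{eq:approx}, we obtain
\begin{equation}\label{eq:sum}
\sum_jg_j\ge0.23\|\omega\|_F^2-0.1m\gamma.
\end{equation}
So \eqref{eq:three} implies $\|\omega\|_F^2<5m\gamma$. Conversely, $\|\omega\|_F^2\le5m\gamma$ implies $\|X'\|\le6mb\gamma\le1/(4L')$, and hence $X'\in\X(\G_{L'})$. The fiber of $\M$ over $X\in\X(\G)$ is therefore
\begin{equation}\label{eq:fiber}
\{\omega:\ \|\omega\|_F^2\le5m\gamma,\ \max_jg_j<\gamma\}.
\end{equation}
It contains $\omega=0$ by \eqref{eq:approx}. Also, on $\M$,
\[
\eta\|\nabla^2C_i\|\le\delta^2\|\nabla^2c\|\le b(\delta^2+5m\gamma)\le\epsilon.
\]
This proves (ii).

\emph{Step 6: the fibers are balls.}
As $\delta\to0$, \eqref{eq:fix} and $\|X\|\le\delta$ show that $X'\to-\bar D(\omega)$ in $C^1$ as a function of $\omega$, uniformly in $X$. So $g_j$ converges in $C^1$ to $g_j^0=[(I-\bar D)^{-1}\bar D]_{jj}$ on the ball in \eqref{eq:fiber}. Since $\bar D$ is homogeneous of degree two and $\|\bar D\|\le5mb\gamma$ there,
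\[
\langle\omega,\nabla g_j^0\rangle
=2g_j^0+2[(I-\bar D)^{-2}\bar D^2]_{jj}\ge2g_j^0-\gamma/2.
\]
For small enough $\delta$, it follows that $\langle\omega,\nabla g_j\rangle>0$ wherever $g_j\ge\gamma$. The function $\max_jg_j$ is below $\gamma$ at the origin, and above $\gamma$ on the boundary sphere by \eqref{eq:sum}. Along each ray it therefore crosses $\gamma$ exactly once, at a radius continuous in $X$ and in the direction. Radial rescaling gives
\[
\M\cong\X(\G)\times\R^{2m^2}\cong U\times\R^{3m^2-k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Use the preceding construction with $\delta=\gamma/(200b^2)$, which takes polynomial time. We need only Steps 1--5. They give a continuous map $W\mapsto X$ from $\M$ to $\X(\G)$, with a continuous right inverse obtained by setting $\omega=0$. The map $W\mapsto\pi(X)$ can be evaluated exactly in polynomial time, by solving linear systems.

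(a) Solvability of systems of strict polynomial inequalities is $\exists\R$-complete~\cite{ss,mat}. Given such a system, homogenize each polynomial with a new variable $y_0$ and add $y_0>0$. The solution set becomes a cone, so adding the inequalities $1-y_j^2>0$ preserves solvability. This produces a polynomial region $U$, and $\M\ne\emptyset$ exactly when $U\ne\emptyset$.

For membership in $\exists\R$, a matrix $M$ is Schur exactly when $N^TN-M^TN^TNM=I$ for some real $N$. Introduce $W$, $\Sigma$, the $P_i$, and one such $N$ for each of the $K+1$ closed loops. Nonemptiness of $\M$ becomes a polynomial system of polynomial size. The same arguments, using Lemma~\ref{lem:sim} alone, show that nonemptiness of $\X(\G)$ is $\exists\R$-complete.

(b) It is PSPACE-complete to decide whether two satisfying assignments of a 3-CNF formula are joined by single-variable flips through satisfying assignments~\cite{gkmp}. We may assume that no clause contains a variable twice. For $y\in(0,1)^k$, give the literals the values $y_j$ and $1-y_j$. Let $U\subset(0,1)^k$ be defined by
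\[
\prod_{\ell\text{ in the clause}}(1-\ell(y))<\frac1{27}\qquad\text{for every clause}.
\]
Represent false and true by $0.01$ and $0.99$. If two satisfying assignments differ by one flip, each clause has a literal true in both, so the segment between them lies in $U$.

Conversely, associate with $y\in U$ a face of the Boolean cube. Fix variable $j$ to false if $y_j<\frac13$, fix it to true if $y_j>\frac23$, and leave it free otherwise. Each clause has a factor below $\frac13$, so all vertices of this face satisfy the formula. Points at distance less than $\frac13$ have intersecting faces. A path in $U$ thus gives a sequence of valid flips.

For each of the two given assignments, Lemma~\ref{lem:sim} supplies a ball in $\X(\G)$. Iterate the contraction \eqref{eq:fix}, with rounding, at the center of that ball and $\omega=0$. In polynomial time this gives a rational gain with $\Omega=0$ and $\|Z-I/2\|\le\frac18$ whose $X$ lies in the ball. That gain belongs to $\M$. By Lemma~\ref{lem:sim} and the two continuous maps above, the two gains are connected in $\M$ exactly when the assignments are connected in $U$.

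(c) Take $U=\{y:0<y_1<\frac12,\ 0<y_{j+1}<y_j^2\text{ for }j<k\}$. This set is nonempty, and on it $0<y_k<2^{-2^{k-1}}$. A rational point of $U$ thus needs at least $2^{k-1}$ bits. Such a point is computable in polynomial time from the instance and any rational $W\in\M$, which proves the claim.
\end{proof}

\section*{Appendix D}

We first record a form of the stability theorem for feasible sets in~\cite{gjr}.

\begin{lemma}\label{lem:stable}
Let $g_1,\dots,g_J$ be smooth near a compact set $\mathcal K\subset\R^N$. Suppose $\{x\in\mathcal K:\min_jg_j\ge0\}$ lies in the interior of $\mathcal K$. Suppose also that at each of its points there is a direction along which every vanishing $g_j$ has positive derivative. If the $\tilde g_j$ are sufficiently $C^1$-close to the $g_j$, then $\{x\in\mathcal K:\min_j\tilde g_j>0\}$ has closure in the interior of $\mathcal K$ and is homeomorphic to $\{x\in\mathcal K:\min_jg_j>0\}$.
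\end{lemma}

\begin{proof}
Let $\phi=\min_jg_j$ and $\tilde\phi=\min_j\tilde g_j$. By compactness and a partition of unity, there are $a>0$ and a smooth vector field such that $\phi<-a$ on $\partial\mathcal K$, and $g_j$ has derivative at least $1$ along the field wherever $|\phi|\le a$ and $g_j\le2a$. For a small perturbation, $|\tilde\phi-\phi|<a/4$, and both functions increase at rate at least $\frac12$ along the flow in the band $|\phi|\le a$. Each flow segment crossing the band meets each of their zero sets exactly once, at interior points that vary continuously. Reparametrize each segment piecewise linearly to match these points, and use the identity outside the band.
\end{proof}

A finite simplicial complex, embedded in some cube $(-1,1)^k$, is homotopy equivalent to a smooth regular neighborhood $\{g>0\}$. Here $0$ is a regular value of $g$, and $g<0$ on the boundary of the cube. Approximating $g$ in $C^1$ by a rational polynomial and applying Lemma~\ref{lem:stable} gives a regular polynomial region of the same homotopy type.

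\begin{proof}[Proof of Theorem~\ref{th:close}]
For $\theta=(Q,R)$, denote the adapted closed-loop matrix by
\[
\Phi_\theta(W)=I-W+\eta\nabla C_\theta(W).
\]
It is affine in $\theta$ and smooth in $W\in\Sset$. Throughout, $n\ge2$.

\emph{Step 1: a gain that adapts to the identity matrix.}
For the scalar integrator and $0<w<2$,
\[
C(w)=\frac{q+rw^2}{w(2-w)},\qquad C'(w)=\frac{2\big(rw^2+q(w-1)\big)}{w^2(2-w)^2}.
\]
When $q=r=1$, the function $w-\eta C'(w)$ goes from $+\infty$ to $-\infty$, so it has a zero. Choose distinct $w_1,\dots,w_n$ near that zero. With $q=1$, solve $w_j=\eta C'(w_j)$ for $r$, obtaining values near $1$. This gives $W_0=\operatorname{diag}(w_j)$ and a diagonal $(\epsilon/4)$-nominal task $\theta_0$ with $\Phi_{\theta_0}(W_0)=I$.

At $W_0$, the map $(Q,R)\mapsto(P,H)$ is a linear bijection on pairs of symmetric matrices, and the gradient is $2(HW_0-P)\Sigma$. The skew part of $HW_0$ has entries $H_{jk}(w_k-w_j)/2$, and $P$ is arbitrary. So $\theta\mapsto\Phi_\theta(W_0)$ is onto $\R^{n\times n}$.

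\emph{Step 2: coordinates.}
Add to $\theta_0$ the pair corresponding to a diagonal $H$ and $P=HW_0$. This leaves $\Phi(W_0)=I$ unchanged, and adds $\Delta\mapsto2\eta H\Delta\Sigma$ to its derivative in $W$. For $H=hI$, the determinant of the resulting derivative is a nonzero polynomial in $h$. After a small change of $\theta_0$, we may therefore assume that $J_0=D\Phi_{\theta_0}(W_0)$ is invertible.

Let $\Delta_0=J_0^{-1}(I)$. Take $H=he_je_j^T$, where $h\ne0$ is small and row $j$ of $\Delta_0\Sigma$ is nonzero. This gives a second task $\theta_1$ with $\Phi_{\theta_1}(W_0)=I$. Its derivative $J_1$ sends $\Delta_0$ to $I$ plus a rank-one matrix, which is not a multiple of $I$. Both tasks may be taken $(\epsilon/2)$-nominal.

Consider the $n^2-1$ pairs $(w,v)$ given by $(e_j,e_k)$ for $j\ne k$, and $(e_1-e_k,e_1+e_k)$ for $k\ge2$. Each has $w^Tv=0$, and the functionals $M\mapsto w^TMv$ have common kernel $\R I$. Take the functionals $w^TJ_0(\Delta)v$ for these pairs, together with one functional $w^TJ_1(\Delta)v$ that is nonzero at $\Delta_0$. They form linear coordinates $\zeta_1,\dots,\zeta_{n^2}$ for $\Delta$.

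\emph{Step 3: magnification.}
Put $W=W_0+\tau^5\Delta$, with $\Delta$ in a fixed compact set and $\tau>0$ small. Fix $\iota\in\{0,1\}$, a matrix $N$, an invertible matrix $S$, and exponents $a_j\in\{0,1,2\}$. Let $S_\tau=S\operatorname{diag}(\tau^{a_j})$. By the surjectivity in Step 1, there is a task $\theta=\theta_\iota+O(\tau)$ with
\[
\Phi_\theta(W_0)=I+\tau^3S_\tau NS_\tau^{-1}.
\]
It is $\epsil$-nominal for small $\tau$, where $\epsil=\epsilon$. Taylor's formula gives $\Phi_\theta(W)=\Phi_\theta(W_0)+\tau^5(J_\iota(\Delta)+O(\tau))$. Conjugation by the diagonal factor multiplies entry $(j,k)$ by $\tau^{a_k-a_j}$. Hence
\begin{equation}\label{eq:zoom}
S_\tau^{-1}\Phi_\theta(W)S_\tau
=I+\tau^3\Big(N+\Pi\big(S^{-1}J_\iota(\Delta)S\big)+O(\tau)\Big),
\end{equation}
where $\Pi$ keeps only the entries with $a_j=2$ and $a_k=0$. The error is $O(\tau)$ in $C^1$ as a function of $\Delta$. Call the limit of the matrix in parentheses the \emph{model} of the task. Two kinds of model are available.
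\begin{itemize}
\item \emph{One coordinate.} Let $\zeta_\nu=w^TJ_\iota(\Delta)v$. Since $w^Tv=0$, we can choose $S$ with $e_1^TS^{-1}=w^T$ and $Se_2=v$. The exponents $(2,0,1,\dots,1)$ give $N+\zeta_\nu e_1e_2^T$. Up to similarity, this gives every model $N+\zeta_\nu N'$ with $N'$ of rank one and trace zero.
\item \emph{One block.} If $n=2m$, take $\iota=0$, $S=I$ and exponents $(2,\dots,2,0,\dots,0)$ in two equal groups. The model is $N+\left(\begin{smallmatrix}0&X\\0&0\end{smallmatrix}\right)$, where $X$ is the upper right block of $J_0(\Delta)$. The entries of $X$ are among the $\zeta_\nu$.
\end{itemize}

\emph{Step 4: proof of (a).}
Use the construction of Appendix B with $\vartheta=\frac12$, and let $n=2m$. We first check that the tests \eqref{eq:tests} satisfy Lemma~\ref{lem:stable} on $\|X\|\le r$. Their nonstrict versions imply, by \eqref{eq:cone} and \eqref{eq:slope}, that all $q_l(\xi)\ge0$ and $0\le s\le\rho$. Thus $\|X\|\le1/(4L)<r$. We give the required directions in the coordinate $Y$.
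\begin{itemize}
\item If $s>0$, use $-E+aI$ for small $a>0$. Each vanishing linear test has derivative $a$, and each $h_l$ has derivative at least $s/2-3a/2$.
\item If $s=0$, then $E=0$. Use $V(\dot\xi)+aI$, where $\dot\xi$ is supplied by regularity of $U$. Each linear test has derivative $a$. Each vanishing $h_l$ has derivative at least $\kappa^2\nabla q_l(\xi)^T\dot\xi-3a/2$, which is positive for small $a$.
\end{itemize}

Each $G\in\G'$ has the form $\sigma vw^T$, with $\sigma=\pm1$ and $w^Tv\in[\frac12,2]$. Introduce a task with model
\[
\begin{pmatrix}-I&G+X\\ \sigma I&-I\end{pmatrix}.
\]
Its eigenvalues are $-1\pm\sqrt z$, where $z$ runs over the eigenvalues of $vw^T+\sigma X$. By Lemma~\ref{lem:rank}, all have real part at most $-\frac12$, except for the simple real eigenvalue $-1+\sqrt{\mu(\sigma X)}$. The negative of this eigenvalue is a positive smooth multiple of the corresponding test in \eqref{eq:tests}. Such multiplication preserves the hypotheses of Lemma~\ref{lem:stable}.

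For each remaining coordinate $\zeta_\nu\in[-2,2]$, introduce the two tasks with models
\[
\begin{pmatrix}-1&(9\pm\zeta_\nu)/10\\1&-1\end{pmatrix}\oplus(-I_{n-2}).
\]
In the same way, these impose $|\zeta_\nu|<1$ through simple real eigenvalues.

Work on $\mathcal K=\{\|X\|\le r\}\times[-2,2]^{n^2-m^2}$. For small $\tau$, each distinguished eigenvalue remains simple and real under the perturbation in \eqref{eq:zoom}, and is $C^1$-close to its limit. The matrix \eqref{eq:zoom} is Schur exactly when this eigenvalue is negative. By \eqref{eq:local} and Lemma~\ref{lem:stable}, the part of $\M$ with $\Delta\in\mathcal K$ is homeomorphic to
\[
\X(\G)\times(-1,1)^{n^2-m^2}\cong U\times\R^{n^2-k}.
\]
Its closure avoids $\partial\mathcal K$, so it is a union of components of $\M$.

\emph{Step 5: proof of (b).}
Let $\ell=\lfloor K/n^2\rfloor-1$ and $h=1/(2\ell)$. For $|y|\le2$, consider
\[
z^4+z^3+2(10+y)z^2+(10+y)z+(100+20y+h^2).
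\]
Its coefficients are positive, and its first three Hurwitz determinants are $1$, $10+y$ and $y^2-h^2$. It is therefore Hurwitz when $|y|>h$. At $y=0$ it is not a limit of Hurwitz polynomials, so it has a root with positive real part. Its companion matrix, padded with $-I_{n-4}$, depends on $y$ through a matrix of rank one and trace zero.

For each coordinate $\zeta_\nu$ and each $j=0,\dots,\ell$, introduce a task with this model and $y=\zeta_\nu+1-2j/\ell$. This uses $n^2(\ell+1)\le K$ tasks, and we repeat tasks to reach $K$. The hyperplanes $y=0$ divide $[-1,1]^{n^2}$ into $\ell^{n^2}$ cells. For small $\tau$, \eqref{eq:zoom} shows that every cell center belongs to $\M$ and that no point of a cell boundary does. Each cell thus contains a component.

For the upper bound, the Schur--Cohn criterion expresses stability by $n$ strict polynomial inequalities. The gradients are rational in $W$, with denominator a power of $\det(I-A_W\otimes A_W)$, which is nonzero on $\Sset$. After clearing even powers of this denominator, $\M$ is defined by $n(K+1)$ strict inequalities of degree bounded in terms of $n$. Warren's theorem~\cite{warren} states that the complement of the zero sets of $J\ge N$ nonzero polynomials of degree at most $d$ in $\R^N$ has at most $(4edJ/N)^N$ components. Taking $N=n^2$ gives $O(K^{n^2})$.

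\emph{Step 6: local minimizers.}
All constructed components have compact closure in $\Sset$, so each contains a local minimizer of $F$. On them the adapted closed loops tend uniformly to $I$ as $\tau\to0$, so $F$ tends uniformly to infinity. We may decrease $\epsilon$ at the outset, depending on $\eta$ and $n$. Then, at the optimal gain for the task $(I,I)$, every $\epsilon$-nominal task has a stabilizing adapted gain with uniformly bounded cost. Hence $\inf F$ stays bounded as $\tau\to0$, which proves the last assertion.
\end{proof}

\end{document}
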